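# A Short Proof of the Regret Bound for Online Primal-Dual Learning in Average-Reward Ergodic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong and Wang (2020) proposed a primal-dual algorithm for learning an ergodic Average-reward Markov Decision Process (AMDP) from one trajectory, with the regret bound $\tilde{\mathcal O}\big((t^*_{mix})^2\tau^{3/2}\sqrt{(\tau^3+|\mathcal A|)|\mathcal S|T}\big)$. We give a short proof of this bound. Their analysis uses Aldous's occupation identity, Matthews' inequality, a hitting time estimate and a conversion from random to fixed horizons. We replace these by one telescoping sum, whose potential is the harmonic number of the count of unvisited states. With their assumption, their step sizes and the dual constraints used in their proof, we obtain the slightly stronger bound

$$R(T)=\tilde{\mathcal O}\left((t^*_{mix})^2\,\tau^{3/2}\sqrt{(\tau^2+|\mathcal A|)|\mathcal S|T}\right).$$

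**Keywords:** regret analysis, average reward, primal-dual method, mixing time, coupon collector

## 1. Introduction

An agent in an unknown AMDP must learn from the same trajectory on which it is scored. Its regret is the reward it loses against an optimal policy. We consider finite AMDPs that are ergodic under every policy, and we study the Online Primal-Dual $\pi$ Learning algorithm of Gong and Wang (2020). This algorithm follows a policy until every state has been seen, and then takes one gradient step on the Bellman saddle point problem.

With a generative model, the saddle point method was analyzed by Wang (2017). Cheng et al. (2020) and Jin and Sidford (2020) later treated it through online learning and mirror descent. On a single trajectory, Ortner (2020) and Wei et al. (2020) obtained smaller regret bounds for ergodic AMDPs, but for different algorithms. The only earlier analysis of the present algorithm that we know is that of Gong and Wang. It consists of three intermediate theorems and eleven lemmas, five of them quoted from the literature.

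In this paper we keep their plan of bounding the regret by a duality gap, and remove most of the machinery. There are three simplifications:

- **Visits are counted by a telescoping sum.** Gong and Wang extend each batch until it returns to its starting state and apply Aldous's identity. They then bound the cover time by hitting times, and hitting times by the mixing time. We charge each visit to the expected decrease of one potential.
- **The horizon stays deterministic.** We write the regret at time $T$ in terms of nonnegative gaps before splitting it into batches. The unfinished last batch then needs no treatment, and the optimal policy is never run up to a random time.
- **The duality gap takes one computation.** The current value vector cancels from the primal and dual terms sample by sample. A shorter second moment estimate also improves $\tau^3$ to $\tau^2$.

The ingredients have earlier sources. The primal-dual potential is that of Wang (2017) and Gong and Wang, and its two one-step estimates are the usual ones for EXP3 (Auer et al., 2002) and projected gradient descent (Zinkevich, 2003). The decomposition of regret into gaps goes back to Burnetas and Katehakis (1997). Drawing transitions in advance is the stack construction used by Wilson (1996). The harmonic potential comes from the classical coupon collector problem. We combine it with a standard entrywise mixing estimate, whose lower half also appears in Gong and Wang's Lemma 16. Li et al. (2020) give a related bound on cover times in terms of mixing times.

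The only result we quote without proof is the Pythagorean inequality for relative entropy.

## 2. Preliminaries

### 2.1. Average-Reward Markov Decision Problem

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions. Write $S=|\mathcal S|$ and $A=|\mathcal A|$, and exclude the trivial case $SA=1$. Action $a$ at state $i$ yields a reward in $[0,1]$ with mean $r^a_i$, and leads to state $j$ with probability $P^a_{i,j}$.

A stationary policy $\pi$ plays $a$ at $i$ with probability $\pi_{i,a}$. Its transition matrix $P^\pi$ is assumed ergodic, with stationary distribution $\nu^\pi$. Its stationary state-action distribution and average reward are

$$\mu^\pi_{i,a}=\nu^\pi_i\pi_{i,a},\qquad \bar v^\pi=\sum_{i,a}\mu^\pi_{i,a}r^a_i .$$

Fix a policy $\pi^*$ that maximizes $\bar v^\pi$, and put $\bar v^*=\bar v^{\pi^*}$ and $\mu^*=\mu^{\pi^*}$.

### 2.2. Min-Max Formulation

For $\mathbf h\in\mathbb R^{\mathcal S}$ and a probability distribution $\mu$ on $\mathcal S\times\mathcal A$, the Bellman Lagrangian is

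$$\mathcal L(\mathbf h,\mu)=\sum_{i,a}\mu_{i,a}\,(\mathbf r^a+P^a\mathbf h-\mathbf h)_i .$$

Since $\nu^\pi$ is stationary,

$$\mathcal L(\mathbf h,\mu^\pi)=\bar v^\pi\qquad\text{for every }\mathbf h\text{ and }\pi. \tag{1}$$

Write $\xi_i=\sum_a\mu_{i,a}$ for the state marginal of $\mu$. The algorithm minimizes $\mathcal L$ over $\mathcal H$ and maximizes it over $\mathcal U$, where

$$\mathcal H=\{\mathbf h:\|\mathbf h\|_\infty\le 2t^*_{mix}\},\qquad \mathcal U=\Big\{\mu:\ \frac1{\sqrt\tau S}\le\xi_i\le\frac{\sqrt\tau}{S}\ \text{ for all }i\Big\}. \tag{2}$$

Section 4.1 defines the parameters $\tau$ and $t^*_{mix}$, and compares $\mathcal U$ with the set printed by Gong and Wang.

## 3. The Online Primal-Dual Algorithm

We state the algorithm of Gong and Wang in batch form, as in their equations (14) and (15).

**Parameters.** For horizon $T$, their Theorem 4 and Appendix D prescribe

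$$N=\Big\lfloor\frac TS\Big\rfloor+1,\qquad M=4t^*_{mix}+1,\qquad \alpha=\frac{S\,t^*_{mix}}{\tau}\sqrt{\frac2{3N}},\qquad \beta=\frac1{2M}\sqrt{\frac{\log(SA)}{AN}} . \tag{3}$$

**Algorithm 1 (Online Primal-Dual $\pi$ Learning).** Start with $\mathbf h^{(0)}=\mathbf 0$ and $\mu^{(0)}$ uniform. For each batch $k=0,1,2,\dots$:

1. Follow the policy $\pi^{(k)}_{i,a}=\mu^{(k)}_{i,a}/\xi^{(k)}_i$ until an action has been taken at every state. Let $(b_i,\rho_i,j_i)$ be the action, reward and next state at the batch's first visit to $i$.

2. With $\mathbf e_i$ denoting the coordinate vectors, form
$$\ell_{i,a}=\mathbb 1\{a=b_i\}\,\frac{M-\big(\rho_i+h^{(k)}_{j_i}-h^{(k)}_i\big)}{\pi^{(k)}_{i,a}},\qquad \mathbf d=\sum_i\xi^{(k)}_i(\mathbf e_i-\mathbf e_{j_i}).$$

3. Let $\tilde\mu$ be the distribution proportional to $\mu^{(k)}_{i,a}e^{-\beta\ell_{i,a}}$, and set
$$\mu^{(k+1)}=\operatorname*{argmin}_{\mu\in\mathcal U}D_{KL}(\mu\,\|\,\tilde\mu),\qquad \mathbf h^{(k+1)}=\mathbf{Proj}_{\mathcal H}\big(\mathbf h^{(k)}+\alpha\mathbf d\big).$$

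## 4. Regret Analysis

### 4.1. Main Result

Let $s_t,a_t,r_t$ be the state, action and reward at time $t$. The regret is

$$R(T)=\mathbf E^{\pi^*}\Big[\sum_{t=1}^Tr_t\Big]-\mathbf E^{alg}\Big[\sum_{t=1}^Tr_t\Big].$$

**Assumption 1 (Ergodicity)** *Every $P^\pi$ is ergodic, and for some $\tau>1$,*
$$\frac1{\sqrt\tau S}\le\nu^\pi_i\le\frac{\sqrt\tau}S\qquad\text{for all }\pi\text{ and }i.$$

**Definition 1 (Mixing Time)**
$$t^*_{mix}=\max_\pi\,\min\Big\{t\ge1:\ \|(P^\pi)^t(i,\cdot)-\nu^\pi\|_{TV}\le\tfrac14\ \text{ for all }i\Big\}.$$

**Theorem 2** *Under Assumption 1, for every $T\ge1$ and every initial state, Algorithm 1 satisfies*

$$R(T)\le 200\,(t^*_{mix})^2\,\tau^{3/2}\sqrt{\big(\tau^2+A\log(SA)\big)ST}\;\log(eS)\log(e\tau S). \tag{4}$$

Since $\tau^2\le\tau^3$, this implies the bound in Theorem 2 of Gong and Wang.

**The dual set.** Gong and Wang's proof uses two properties of every $\mu\in\mathcal U$ and the policy $\pi$ it induces:

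$$\xi_i\le\sqrt\tau/S\qquad\text{and}\qquad\nu^\pi_i\le\tau\,\xi_i\qquad\text{for all }i. \tag{5}$$

They invoke the first in Step 2 of their Lemma 8 and the second in their inequality (20), each as a consequence of $\mu\in\mathcal U$. Their Lemma 3, however, prints $\mathcal U$ with the single marginal constraint $\xi_i\ge1/(\tau S)$, which implies neither. We therefore read their theorem as a statement about a set satisfying (5), as the set (2) does.

We need no more than they use. Our proof applies to any closed convex set of distributions that satisfies (5) and contains $\mu^*$ and $\mu^{(0)}$. For the set exactly as printed, neither their argument nor ours gives the stated rate. The remark in Appendix D records what ours gives in that case.

### 4.2. Sketch of the Proof

The proof has three steps, carried out in full in the appendices. Let $\mathbf h^*$ be the optimal value vector, constructed in Lemma 3, and define the gaps

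$$g_{i,a}=\bar v^*-(\mathbf r^a+P^a\mathbf h^*-\mathbf h^*)_i . \tag{6}$$

They are nonnegative, and $\langle\mu,g\rangle=\bar v^*-\mathcal L(\mathbf h^*,\mu)$ is the duality gap of $\mu$.

**Bounding the duality gap.** A weighted distance from the iterates to $(\mathbf h^*,\mu^*)$ decreases in expectation by $\langle\mu^{(k)},g\rangle$ in batch $k$, up to second order terms. Summing over batches gives (Appendix B)

$$\sum_{k<N}\mathbf E\langle\mu^{(k)},g\rangle=\tilde{\mathcal O}\Big(t^*_{mix}\sqrt{(\tau^2+A)N}\Big).$$

**Counting visits in a batch.** Suppose that $u$ states are still unvisited, and look $\tilde{\mathcal O}(t^*_{mix})$ steps ahead. With probability at least $u/(2\sqrt\tau S)$ the chain is at one of them, and then the potential $1+\frac12+\dots+\frac1u$ has dropped by at least $1/u$. The expected drop is thus at least $1/(2\sqrt\tau S)$, whatever the value of $u$.

The probability of being at state $i$ at that time is at most $\frac32\nu^\pi_i$. The potential can fall by only $\log(eS)$ in total, so the batch visits $i$ at most $K\nu^\pi_i$ times on average, where $K=\tilde{\mathcal O}(t^*_{mix}\sqrt\tau S)$ (Appendix C).

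**Passing to the regret.** Up to $4t^*_{mix}$, the regret is the expected sum of the gaps along the first $T$ steps. These steps lie in the first $N$ batches. By the visit count and (5), batch $k$ contributes at most $\tau K\,\mathbf E\langle\mu^{(k)},g\rangle$ (Appendix D).

## 5. Summary

The regret bound for Online Primal-Dual $\pi$ Learning follows from two telescoping sums. One runs across batches and controls the duality gap. The other runs inside a batch and controls the visits to each state. The mixing time enters both through the single fact that $t^*_{mix}$ steps halve the span of a vector. Whether the same rate holds without an upper constraint on the dual marginals is not settled here.

## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for Markov decision processes. *Mathematics of Operations Research*, 22(1):222–255, 1997.

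C.-A. Cheng, R. Tachet des Combes, B. Boots, and G. Gordon. A reduction from reinforcement learning to no-regret online learning. In *AISTATS*, 2020. arXiv:1911.05873.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158, 1975.

H. Gong and M. Wang. A duality approach for regret minimization in average-reward ergodic Markov decision processes. In *Learning for Dynamics and Control*, PMLR 120:862–883, 2020.

Y. Jin and A. Sidford. Efficiently solving MDPs with stochastic mirror descent. In *ICML*, 2020. arXiv:2008.12776.

G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. arXiv:2006.03041, 2020.

R. Ortner. Regret bounds for reinforcement learning via Markov chain concentration. *Journal of Artificial Intelligence Research*, 67:115–128, 2020.

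M. Wang. Primal-dual $\pi$ learning: Sample complexity and sublinear run time for ergodic Markov decision problems. arXiv:1710.06100, 2017.

C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, and R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. In *ICML*, 2020. arXiv:1910.07072.

D. B. Wilson. Generating random spanning trees more quickly than the cover time. In *STOC*, 1996.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## Appendix A. Notation and Mixing

Write $m=t^*_{mix}$ and $\mathrm{sp}(f)=\max_if_i-\min_if_i$. The norm $\|\cdot\|$ is Euclidean.

We let the algorithm run beyond time $T$. Each batch ends almost surely, because its chain is finite and irreducible. Let $\mathbf E_k$ denote expectation given the observed history up to and including the first state of batch $k$. This history determines $\mathbf h^{(k)}$ and $\mu^{(k)}$.

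**Lemma 3** *Let $L=m\lceil\log_2(2\sqrt\tau S)\rceil$.*

*(a) For all $\pi$, $x$ and $j$, we have $\frac12\nu^\pi_j\le(P^\pi)^L(x,j)\le\frac32\nu^\pi_j$.*

*(b) There is a vector $\mathbf h^*$ with $\|\mathbf h^*\|_\infty\le m$ whose gaps (6) satisfy $g\ge0$ and $\sum_a\pi^*_{i,a}g_{i,a}=0$ for all $i$.*

**Proof** A stochastic matrix does not increase spans. For some $t\le m$, any two rows of $(P^\pi)^t$ are within $\frac12$ in total variation, so this matrix at least halves spans. Hence

$$\mathrm{sp}\big((P^\pi)^nf\big)\le2^{-\lfloor n/m\rfloor}\,\mathrm{sp}(f). \tag{7}$$

(a) Apply (7) to $f=\mathbf e_j$. Column $j$ of $(P^\pi)^L$ has span at most $1/(2\sqrt\tau S)\le\nu^\pi_j/2$. By stationarity, $\nu^\pi_j$ is an average of the entries of this column, which proves (a).

(b) Let $P=P^{\pi^*}$ and $f_i=\sum_a\pi^*_{i,a}r^a_i-\bar v^*$, so that $\mathrm{sp}(f)\le1$. Each $P^nf$ has mean zero under $\nu^{\pi^*}$, so its sup norm is at most its span. By (7), the series $\sum_{n\ge0}P^nf$ converges and has span at most $2m$. Shift it by a constant to obtain $\mathbf h^*$ with $\|\mathbf h^*\|_\infty\le m$. Then $\mathbf h^*=f+P\mathbf h^*$, which says that $\sum_a\pi^*_{i,a}g_{i,a}=0$.

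Finally, let $\pi$ play $a$ at $i$ and agree with $\pi^*$ elsewhere. By (1),
$$\nu^\pi_i\,g_{i,a}=\langle\mu^\pi,g\rangle=\bar v^*-\bar v^\pi\ge0 .\qquad\blacksquare$$

## Appendix B. Duality Gap

**Lemma 4** *The iterates of Algorithm 1 satisfy*
$$\sum_{k<N}\mathbf E\langle\mu^{(k)},g\rangle\le16\,m\sqrt{\big(\tau^2+A\log(SA)\big)N}.$$

We use the Pythagorean inequality (Csiszár, 1975) in the following form. If $\tilde\mu$ is a positive distribution and $\mu^+$ minimizes $D_{KL}(\cdot\|\tilde\mu)$ over a closed convex set $\mathcal U$ of distributions, then $D_{KL}(q\|\mu^+)\le D_{KL}(q\|\tilde\mu)$ for all $q\in\mathcal U$. Taking $q$ uniform shows in particular that every $\mu^{(k)}$ is positive.

**Proof** Fix a batch $k$ and drop the superscript $(k)$.

We may generate the batch as follows. For each state $i$, independently draw an action, reward and next state under $\pi$. Use this triple at the first visit to $i$, and fresh randomness at later visits. No triple is consulted before it is used, so the trajectory has the correct law. Under $\mathbf E_k$, the triples $(b_i,\rho_i,j_i)$ are therefore independent one-step samples of $\pi$.

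Put $\delta_i(\mathbf h)=\rho_i+h_{j_i}-h_i$. For $\mathbf h\in\mathcal H$ we have $0\le M-\delta_i(\mathbf h)\le2M$, so $\ell\ge0$.

*Step 1: the potential.* The Pythagorean inequality, together with $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log y\le y-1$, gives

$$D_{KL}(\mu^*\|\mu^{(k+1)})-D_{KL}(\mu^*\|\mu)\le\beta\langle\mu^*,\ell\rangle+\log\langle\mu,e^{-\beta\ell}\rangle\le\beta\langle\mu^*-\mu,\ell\rangle+\frac{\beta^2}2\langle\mu,\ell^2\rangle .$$

Projection onto $\mathcal H$ does not increase the distance to $\mathbf h^*\in\mathcal H$. Hence

$$\Psi_k=\frac1\beta D_{KL}(\mu^*\|\mu^{(k)})+\frac1{2\alpha}\|\mathbf h^{(k)}-\mathbf h^*\|^2$$

satisfies

$$\Psi_{k+1}-\Psi_k\le\langle\mu^*-\mu,\ell\rangle+\langle\mathbf d,\mathbf h-\mathbf h^*\rangle+\frac\beta2\langle\mu,\ell^2\rangle+\frac\alpha2\|\mathbf d\|^2. \tag{8}$$

*Step 2: the linear terms.* By the definitions of $\ell$ and $\mathbf d$,

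$$-\langle\mu,\ell\rangle=\sum_i\xi_i\delta_i(\mathbf h)-M,\qquad\langle\mathbf d,\mathbf h-\mathbf h^*\rangle=\sum_i\xi_i\big(\delta_i(\mathbf h^*)-\delta_i(\mathbf h)\big).$$

The vector $\mathbf h$ cancels from their sum, which has mean $\mathcal L(\mathbf h^*,\mu)-M$. By (1), $\mathbf E_k\langle\mu^*,\ell\rangle=M-\mathcal L(\mathbf h,\mu^*)=M-\bar v^*$. The linear terms of (8) thus have total mean $\mathcal L(\mathbf h^*,\mu)-\bar v^*=-\langle\mu,g\rangle$.

*Step 3: the quadratic terms.* Since $\mathbf E_k\ell_{i,a}^2\le4M^2/\pi_{i,a}$, we have $\mathbf E_k\langle\mu,\ell^2\rangle\le4M^2A$.

The vector $\mathbf d=\xi-\sum_i\xi_i\mathbf e_{j_i}$ is a difference of nonnegative vectors, and the $j_i$ are independent. Therefore

$$\mathbf E_k\|\mathbf d\|^2\le\|\xi\|^2+\sum_{i,i'}\xi_i\xi_{i'}\,\mathbf E_k\mathbb 1\{j_i=j_{i'}\}\le2\|\xi\|^2+\|(P^\pi)^\top\xi\|^2 .$$

By (5) and Assumption 1, $\xi\le\tau\nu^\pi$, and hence also $(P^\pi)^\top\xi\le\tau\nu^\pi$. The squared norm of a probability vector is at most its largest entry, so $\mathbf E_k\|\mathbf d\|^2\le3\tau^{3/2}/S$.

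*Step 4: summation.* Take expectations in (8) and sum over $k<N$. Using $\Psi_N\ge0$, $D_{KL}(\mu^*\|\mu^{(0)})\le\log(SA)$ and $\|\mathbf h^*\|^2\le Sm^2$, and then substituting (3), we get

$$\begin{aligned}\sum_{k<N}\mathbf E\langle\mu^{(k)},g\rangle&\le\frac{\log(SA)}\beta+2\beta M^2AN+\frac{Sm^2}{2\alpha}+\frac{3\alpha\tau^{3/2}N}{2S}\\&=3M\sqrt{AN\log(SA)}+\Big(\sqrt{\tfrac38}\,\tau+\sqrt{\tfrac32}\,\sqrt\tau\Big)m\sqrt N .\end{aligned} \tag{9}$$

Since $M\le5m$, this is at most $m\big(15\sqrt{A\log(SA)}+2\tau\big)\sqrt N$. The Cauchy–Schwarz inequality gives the claim. ■

## Appendix C. Visits in One Batch

**Lemma 5** *Let $n^{(k)}_i$ be the number of actions taken at state $i$ in batch $k$. Then*
$$\mathbf E_k\,n^{(k)}_i\le K\nu_i^{\pi^{(k)}},\qquad\text{where }K=4\sqrt\tau\,SL\log(eS).$$

**Proof** All probabilities are conditional on the history at the start of the batch. Write $\nu=\nu^{\pi^{(k)}}$. Let $X_0,X_1,\dots$ be the states of the batch, continued forever under $\pi^{(k)}$, and define

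$$U_t=\mathcal S\setminus\{X_0,\dots,X_t\},\qquad\Phi_t=\sum_{u=1}^{|U_t|}\frac1u .$$

The sequence $\Phi_t$ is nonincreasing and lies in $[0,\log(eS)]$.

Condition on $X_0,\dots,X_t$, and suppose that $U_t\ne\emptyset$. By Lemma 3(a), the event $X_{t+L}\in U_t$ has probability at least $|U_t|/(2\sqrt\tau S)$. On this event, $\Phi_t-\Phi_{t+L}\ge1/|U_t|$. So $\Phi_t-\Phi_{t+L}$ has conditional mean at least $1/(2\sqrt\tau S)$. By the same lemma, the event $X_{t+L}=i$ has conditional probability at most $\frac32\nu_i$. Comparing the two bounds gives

$$\mathbf P(U_t\ne\emptyset,\ X_{t+L}=i)\le3\sqrt\tau S\,\nu_i\,\mathbf E_k[\Phi_t-\Phi_{t+L}].$$

Time $t+L$ belongs to the batch only if $U_t\ne\emptyset$, and the first $L$ times contribute at most $L$ visits. Summing over $t\ge0$ and telescoping,

$$\mathbf E_k\,n^{(k)}_i\le L+3\sqrt\tau S\,\nu_i\,\mathbf E_k[\Phi_0+\dots+\Phi_{L-1}]\le L+3\sqrt\tau S\,\nu_i\,L\log(eS).$$

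The claim follows because $\sqrt\tau S\nu_i\ge1$. ■

## Appendix D. Cumulative Regret in $T$ Time Steps

**Proof of Theorem 2** If $T<S$, then $R(T)\le T\le\sqrt{ST}$ and (4) holds. Assume $T\ge S$, so that $N\le2T/S$.

Under either the algorithm or $\pi^*$, definition (6) gives

$$\mathbf E\big[r_t+h^*_{s_{t+1}}-h^*_{s_t}\big]=\bar v^*-\mathbf E\,g_{s_t,a_t}.$$

Summing over $t\le T$ shows that the expected total reward is within $2m$ of $T\bar v^*-\mathbf E\sum_{t\le T}g_{s_t,a_t}$. Under $\pi^*$ the gaps have mean zero, by Lemma 3(b). Hence

$$R(T)\le4m+\mathbf E^{alg}\sum_{t\le T}g_{s_t,a_t}.$$

Put $g^{(k)}_i=\sum_a\pi^{(k)}_{i,a}g_{i,a}\ge0$. The history up to $s_t$ determines the current batch $k$ and its policy, so inside the expectation we may replace $g_{s_t,a_t}$ by $g^{(k)}_{s_t}$. Every batch lasts at least $S$ steps, so the first $T$ steps lie in the first $N$ batches. Adding the remaining steps of those batches can only increase the sum. By Lemma 5 and the second property in (5),

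$$R(T)\le4m+\sum_{k<N}\mathbf E\sum_in^{(k)}_ig^{(k)}_i\le4m+\tau K\sum_{k<N}\mathbf E\langle\mu^{(k)},g\rangle . \tag{10}$$

Now apply Lemma 4, with $L\le2m\log(e\tau S)$ and $S\sqrt N\le\sqrt{2ST}$:

$$R(T)\le4m+128\sqrt2\;m^2\tau^{3/2}\sqrt{\big(\tau^2+A\log(SA)\big)ST}\;\log(eS)\log(e\tau S).$$

Since $4+128\sqrt2<200$, this proves (4). ■

**Remark.** Suppose that the only marginal constraint in $\mathcal U$ is $\xi_i\ge1/(\tau S)$. The two uses of (5) can then be replaced by $\|\mathbf d\|^2\le2$ and $\nu^\pi\le\tau^{3/2}\xi$. The last term in the first line of (9) becomes $\alpha N$, and the factor $\tau$ in (10) becomes $\tau^{3/2}$. The same proof then gives the weaker bound $R(T)=\tilde{\mathcal O}\big(m^2\tau^2(\sqrt A+\tau+S/\tau)\sqrt{ST}\big)$.
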